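# The Asymptotic Age Region of Many Flows in a Trunk Network of Preemptive Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ sources generates status updates at will and sends them to its own monitor. The flows share $n$ independent preemptive memoryless servers whose rates lie within a bounded ratio. The servers are arranged in lines, called trunks, and each route consists of at most $k$ stretches of trunks. We characterize the age distributions that the flows can attain simultaneously under arbitrary sampling, routing and scheduling, up to a factor $1+\varepsilon$ and an additive $O(k\log^2(n+N))$ service times. The region is described by linear constraints, namely those of an isolated M/M/1 queue at each server. The converse holds even for policies that know all service times in advance, and a timetable without feedback attains the region. The result covers rings, trees and meshes with dimension-order routing, and it extends to free routing on any graph whose links are long relay chains. For unit rates, long routes and balanced traffic, the optimal age per hop is asymptotically distributed as $(1+\sqrt{UN/n})^2$, with $U$ uniform on $[0,1]$.

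## I. Introduction

A monitor that tracks a remote process needs its latest update to be recent, and the age of information measures how well a network meets this need [1]. For a single flow, networks of memoryless servers are well understood. Yates [2] showed that Poisson updates of rate $\lambda$ leave a line of preemptive servers with average age

$$\frac1\lambda+\sum_i\frac1{\mu_i}.\tag{1}$$

The age distribution was then found for lines [3] and for general topologies [4]. Bedewy, Sun and Shroff [5] proved that preempting in favor of the freshest update is optimal.

Much less is known when flows compete. Constant-factor guarantees are available for a single hop [6]. For multihop networks, Tripathi, Talak and Modiano [7] optimized over policies that divide each link at random among the flows, for which a formula like (1) holds. They observed that such policies can be far from optimal, proposed adaptive heuristics, and described near-optimal scheduling and routing as an open problem; see also [8]. For deterministic links, the schedules of Andrews et al. [9] give delays of order distance plus inverse rate, but not sharp constants.

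In this work, we solve the multi-flow problem to first order for unicast flows on independent memoryless servers with comparable rates, provided that routes seldom change from one line of servers to another. We determine the whole region of attainable age distributions. Let each update be assigned a nominal delay at each server, subject only to the conservation laws of an isolated M/M/1 queue. Theorem 1 shows that no policy does appreciably better than some such assignment. Theorem 2 shows that every such assignment can be realized. Both hold for all flows at once, with constants that do not depend on the topology.

A natural question is whether a network gains by reacting to its own randomness. It could oversample and keep the lucky updates, duplicate them, or steer them around congestion. We will see that in these networks such measures give no first-order gain over a timetable. Coordination in advance, however, matters a great deal. Consider a ring of $n$ unit-rate servers with one $h$-hop flow starting at each server, where $\log^2 n\ll h\le n$. Dividing the servers at random gives an average age of at least $h^2$. The optimum is asymptotic to $17h/6$.

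Several ingredients are classical. Treating the queues of a network separately is Kleinrock's independence approximation [10], and the single-server conservation laws are those of Coffman and Mitrani [11]. Tandem queues are described by last-passage times [12]. Lemma 1 is a uniform version of known limit theorems for these times [13]–[15], and we include a proof. That low-priority customers travel at a deterministic speed is familiar from second-class particles [16]. Random time shifts come from packet routing [9], [17], and fake updates come from [2].

Section II gives the model and defines the region. Section III collects two facts about long blocks of servers. Section IV proves the converse, and Section V constructs the timetable. Section VI evaluates the optimum for balanced networks, and Section VII concludes.

## II. System Model

Server $i\in\{1,\dots,n\}$ has a Poisson clock $S_i$ on the real line, of rate $\mu_i\in[1,\kappa]$. The clocks are independent, and we call their points *ticks*. A tick completes the update in service. Since service is memoryless and preemptive, scheduling amounts to giving each tick to at most one update.

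Flow $f\in\{1,\dots,N\}$ has a nonempty set of *admissible routes*, each a sequence of distinct servers. Its source may generate an update at any time $t\ge0$. The update is delivered once it has received, in order, a tick at every server of some admissible route.

A *policy* is any random choice of generation times and tick assignments. It may store, discard and duplicate updates, and it may depend on the entire future of the clocks. Coding across updates is not allowed.

Each monitor starts with timestamp $0$. The age $\Delta_f(t)$ is $t$ minus the largest timestamp of flow $f$ delivered by time $t$. We write $\Delta_f^T$ for the age at an independent uniform time in $[0,T]$. Its law includes any randomization by the policy.

The servers are partitioned into sequences called *trunks*. A route splits into *legs*, each a stretch of consecutive servers of one trunk. Put $Z=n+N$, and fix $\varepsilon\in(0,1)$ and $q\ge1$. Throughout, $C$ is a sufficiently large constant that depends only on $\varepsilon,q,\kappa$. We assume that, for some $k\ge1$,

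$$\text{every admissible route }R\text{ has at most }\;k+\frac{|R|}{C\ln^2Z}\;\text{ legs.}\tag{2}$$

This holds for any placement of sources and monitors in the following networks, which have one server per directed link:

- Rings, with $k=2$, and $d$-dimensional meshes and tori under dimension-order routing, with $k=2d$.
- Trees, with $k=O(\log n)$, by the heavy-path decomposition [18].
- Arbitrary graphs in which each edge is replaced by a chain of at least $C\ln^2Z$ servers, with all paths admissible and $k=2$.

We now define the region. A *plan* for a flow consists of a period $y>0$, an admissible route $R$, and a finite delay $d_i\ge0$ for each $i\in R$. Its total delay is $D=\sum_{i\in R}d_i$. A *design* gives each flow $f$ a random plan, with expectation $E_f$. The *nominal age* of the flow is

$$A_f=D+yU,$$

where $U$ is uniform on $[0,1]$ and independent of the plan. The design is *feasible* if, for every server $i$ and every $\tau\ge0$,

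$$\sum_fE_f\!\left[\frac{(\tau-d_i)_+}{y};\ i\in R\right]\le\beta_i(\tau):=\big(\sqrt{\mu_i\tau}-1\big)_+^2.\tag{3}$$

These constraints are linear in the laws of the plans. To interpret them, let $\psi_i(u)=u/(\mu_i-u)$ be the mean number of customers in an M/M/1 queue with arrival rate $u$. Then $\beta_i(\tau)=\sup_{0\le u<\mu_i}(u\tau-\psi_i(u))$. Thus (3) says that any part of the traffic with rate $u$ has mean delay at least $1/(\mu_i-u)$ at server $i$.

The *rate* of a set of plans means $\sum_fE_f[1/y;\,\cdot\,]$ over that set. Letting $\tau\to\infty$ in (3) shows that the rate through server $i$ is at most $\mu_i$. Taking $\tau=1/\mu_i$ shows that $d_i\ge1/\mu_i$ almost surely, so $|R|\le\kappa D$.

Finally, we write $X\preceq X'$ if the two random variables can be coupled so that

$$\big\|\,(X-(1+\varepsilon)X')_+\big\|_q\le Ck\ln^2Z.\tag{4}$$

## III. Blocks of Memoryless Servers

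We choose parameters in the following order. First, $\eta\le1/10$ is small in terms of $\varepsilon$. Next,

$$\delta=\frac{\eta^5}{4\kappa^2},\qquad\ell=\lceil C_0\ln Z\rceil,\qquad\Lambda=\frac{\ell}{\eta^2},$$

where $C_0$ is large in terms of $\eta,q,\kappa$. The constant $C$ is chosen last. The letter $c$ denotes positive constants that depend only on $\eta$ and $\kappa$. A quantity is *negligible* if it is at most $e^{-c\ell}$ times a fixed polynomial in $Z$ and $\ell$. By increasing $C_0$, we can make it smaller than any prescribed negative power of $Z$.

Cut each trunk into *blocks* of $\ell$ consecutive servers, leaving fewer than $\ell$ servers at its end. A route *crosses* a block if one of its legs contains the block. Servers of $R$ outside the blocks it crosses are *loose*, and $\mathrm{lo}(R)$ is their number. A leg has fewer than $2\ell$ loose servers. Since $\ell\Lambda=O(\ln^2Z)$, assumption (2) gives, for almost every plan of a feasible design,

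$$\Lambda\,\mathrm{lo}(R)\le2k\ell\Lambda+\eta|R|/\kappa\le2k\ell\Lambda+\eta D.\tag{5}$$

For a block $B$, put $\mu_B=\min_{i\in B}\mu_i$ and

$$\Psi=\sum_{i\in B}\psi_i,\qquad L=\Psi',\qquad\beta(\tau)=\sup_{0\le u<\mu_B}\big(u\tau-\Psi(u)\big)=\int_0^{\mu_B}(\tau-L(v))_+\,dv.\tag{6}$$

We add a subscript $B$ when needed. Note that $u\tau-\beta(\tau)\le\Psi(u)$, with equality at $\tau=L(u)$. Also,

$$\ell/\kappa\le L(v)\le\Lambda\quad\text{and}\quad\Psi(v)\le\ell/\eta\qquad\text{for }0\le v\le(1-\eta)\mu_B.\tag{7}$$

Number the servers of $B$ from $1$ to $\ell$ and define

$$M(s,t)=\min_{s=t_0\le t_1\le\dots\le t_\ell=t}\ \sum_{i=1}^{\ell}S_i(t_{i-1},t_i].\tag{8}$$

Under any policy, at most $M(s,t)$ updates pass through $B$ using ticks in $(s,t]$. To see this, fix the $t_i$ and such an update, and take the first $i$ at which its tick is no later than $t_i$. That tick lies in $(t_{i-1},t_i]$, and different updates use different ticks.

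Now suppose that $B$ is empty at time $0$, that $I(s,t]$ customers enter during $(s,t]$, and that no server idles while it holds a customer. A single server with cumulative input $I$ has cumulative output $\min_{0\le s\le t}(I(0,s]+S_i(s,t])$. Iterating this formula shows that the number of customers in the block is

$$Q(t)=\max_{0\le\tau\le t}\big(I(t-\tau,t]-M(t-\tau,t)\big).\tag{9}$$

Likewise, $M(0,t)$ counts the departures when an infinite supply is placed at the first server at time $0$.

Call a time $t$ *regular* for $B$ if

$$\beta\Big(\frac{\tau}{1+\delta}\Big)-1\le M(t-\tau,t)\le\beta\Big(\frac{\tau}{1-\delta}\Big)\qquad\text{for all }\tau\ge0.\tag{10}$$

**Lemma 1.** *A given unit interval contains an irregular time for $B$ with probability at most $e^{-c\ell}$.*

*Proof.* For integers $m\ge1$, let

$$g(m)=\inf_{0<u<\mu_B}\frac{m+\Psi(u)}{u},\qquad G^t(m)=\inf\{\tau:M(t-\tau,t)\ge m\}.$$

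Then $\beta(g(m))=m$ and $g(m)\ge(m+\ell)/\kappa$.

By time reversal in (8), $G(m):=G^0(m)$ is the $m$th departure time from the reversed block with an infinite supply. It is therefore distributed as the largest total of independent exponential service times along a monotone lattice path from $(1,1)$ to $(m,\ell)$ [12]. Put $a_m=EG(m)$ and $a_0=0$. We use three facts.

First, $a_m$ is concave. Clearly $a_2\le2a_1$. For $m\ge2$, a path from $(1,1)$ to $(m+1,\ell)$ meets every path from $(2,1)$ to $(m,\ell)$. Exchanging their tails gives $a_{m+1}+a_{m-1}\le2a_m$.

Second, consider the stationary first-come-first-served tandem with Poisson input of rate $u<\mu_B$. Its mean sojourn time is $\Psi(u)/u$, by the product form and Little's law [19]. Writing the sojourn time as a maximum over earlier customers gives

$$E\sup_{m\ge1}\big(G(m)-X_{m-1}/u\big)=\Psi(u)/u,\tag{11}$$

where the $X_m$ are partial sums of independent unit exponentials. Keeping one term yields $a_m\le(m-1+\Psi(u))/u$. Hence $a_m\le g(m)$. The choice $m=2$, $u=\ell^{-1/2}$ gives $a_2-a_1\le3\sqrt\ell$.

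Third, write each service time at server $i$ as a sum of two squared standard normals divided by $2\mu_i$. Then $\sqrt{G(m)}$ is a maximum of Euclidean norms and is $2^{-1/2}$-Lipschitz in the normals. Gaussian concentration [20, Theorem 5.6] shows that $\xi_m=|\sqrt{G(m)}-E\sqrt{G(m)}|$ satisfies

$$P(\xi_m>x)\le2e^{-x^2}.\tag{12}$$

In particular, $a_m-2\le(E\sqrt{G(m)})^2\le a_m$.

To bound $a_j$ from below, fix $j\ge1$ and $\gamma\in(0,1)$, and put $\sigma=a_{j+1}-a_j$. Concavity and $a_m\ge m/\mu_B$ imply

$$1/\mu_B\le\sigma\le3\sqrt\ell,\qquad\sigma j\le a_j,\qquad a_m\le a_j+\sigma(m-j).$$

Take $1/u=(1+3\gamma)\sigma$. Since $G(m)\le(1+\gamma)a_m+(1+1/\gamma)\xi_m^2$,

$$\begin{aligned}G(m)-X_{m-1}/u\le{}&(1+\gamma)(a_j-\sigma j)+\big[(1+1/\gamma)\xi_m^2-\gamma m/\kappa\big]\\&+\sigma\big[(1+2\gamma)m-(1+3\gamma)X_{m-1}\big].\end{aligned}$$

The supremum over $m$ of each bracket has mean bounded in terms of $\gamma$ and $\kappa$. For the first, sum the expected positive parts using (12). The second is a random walk with negative drift and finite variance. Thus (11) gives

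$$g(j)\le(j+\Psi(u))/u\le(1+3\gamma)a_j+O_{\gamma,\kappa}(\sqrt\ell).$$

Since $\gamma$ is arbitrary and $g(j)\ge\ell/\kappa$, we have $a_j/g(j)\to1$ as $\ell\to\infty$, uniformly in $j$ and in the rates.

By (12), for large $\ell$,

$$P\big(|G(m)-g(m)|>\delta g(m)/2\big)\le2e^{-c(m+\ell)}.$$

Sum over $m$, at times $0$ and $1$. Because $t-G^t(m)$ is nondecreasing, $G^1(m)-1\le G^t(m)\le G^0(m)+1$ on $[0,1]$. So, except with probability $e^{-c\ell}$, we have $|G^t(m)-g(m)|\le\delta g(m)$ for all $m$ and all $t\in[0,1]$.

If $M(t-\tau,t)=m$, then $\tau\le G^t(m+1)$, and $\tau\ge G^t(m)$ when $m\ge1$. Since $\beta$ is nondecreasing and $\beta(g(m))=m$, this gives (10). ∎

The next lemma sorts traffic by *rank*. One should think of rank $v$ as having traffic of rate $v$ ahead of it in priority, and as crossing the block in time $L(v)$.

**Lemma 2.** *Let $\nu$ be a measure on $[0,\infty)$ of mass $u\le(1-\eta)\mu_B$ such that*

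$$\int(\tau-\theta)_+\,\nu(d\theta)\le\beta(\tau),\qquad0\le\tau\le\Lambda.\tag{13}$$

*Then each $\theta$ can be given a random rank $V$ such that $E[L(V)\mid\theta]\le\theta$ for $\nu$-almost every $\theta$, and the resulting image of $\nu$ is Lebesgue measure on $[0,u]$.*

*Proof.* Assume $u>0$. Let $\theta$ have law $\nu/u$, put $\theta'=\min(\theta,L(u))$, and let $V$ be uniform on $[0,u]$. For $\tau\le L(u)$, (6), (7) and (13) give

$$E(\tau-\theta')_+\le E(\tau-L(V))_+.$$

Beyond $L(u)$ both sides have slope one, so the inequality holds for all $\tau$.

Strassen's theorem [21], [22, Theorem 4.A.5] states that integrable $X,X'$ with $E(X-x)_+\le E(X'-x)_+$ for all $x$ can be coupled so that $X\le E[X'\mid X]$. Apply it to $-\theta'$ and $-L(V)$. Since $L$ is strictly increasing, this also couples $\theta'$ with $V$. ∎

## IV. Age under an Arbitrary Policy

A policy chooses which updates survive, so their delays need not be typical. We therefore rely only on the sample-path bound (8).

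**Theorem 1.** *Suppose that the rates lie in $[1,\kappa]$ and (2) holds. For every policy and every $T\ge Z^C$, there is a feasible design such that $A_f\preceq\Delta_f^T$ for all flows $f$.*

*Proof.* Call an update *informative* if its delivery lowers the age. For a given flow, let $s_1<\dots<s_K$ be the generation times of the informative updates delivered by time $T$, and let $D_j$ be their delays. Put $s_0=0$, $s_{K+1}=T$, $D_0=D_{K+1}=0$ and $Y_j=s_j-s_{j-1}$.

During $[0,T]$, the age climbs at unit rate from $D_{j-1}$ to $D_j+Y_j$, for $j=1,\dots,K+1$. Since $D_0=D_{K+1}$,

$$\sum_j1_{[D_{j-1},\,D_j+Y_j)}=\sum_j1_{[D_j,\,D_j+Y_j)}.$$

Choose $s$ uniformly in $(0,T)$, independently of the run, and let $j$ satisfy $s\in(s_{j-1},s_j]$. Then $\Delta_f^T$ has the law of

$$\Delta=D_j+Y_jU,\qquad U=(s_j-s)/Y_j.$$

Here $U$ is uniform and independent of the run and of $j$.

*Lucky updates.* For each informative update, fix a route and a sequence of ticks that delivered it. For each block $B$ that the route crosses, let $e$ and $x$ be its first and last ticks in $B$, and put $\theta_B=x-e$. The $\theta_B$ sum to at most the delay of the update.

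Call the update *lucky* if, for some such $B$, the interval $[x,x+\Lambda]$ contains an irregular time. Let $pT$ be the expected number of lucky updates. We count them by their exit ticks, one block and one unit interval at a time. Lemma 1 and the Cauchy–Schwarz inequality give

$$p\le2n(\kappa+1)\big((\Lambda+2)e^{-c\ell}\big)^{1/2},$$

which is negligible.

*The design.* If $j\le K$ and update $j$ is not lucky, the plan uses its route and the period $y=Y_j/(1-2\eta)$. Otherwise we use a *default* plan, with a fixed admissible route, period $N/\eta$, and all delays equal to $\eta^{-2}$. For any nonnegative function $\varphi$ of the update,

$$E_f[\varphi/y;\ \text{not default}]=\frac{1-2\eta}{T}\,E\sum_{j\le K\text{ not lucky}}\varphi_j.\tag{14}$$

Each tick serves one update, so the non-default plans have rate at most $(1-2\eta)\mu_i$ at server $i$. The default plans add at most $\eta$. The total is at most $(1-\eta)\mu_i$.

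To define the remaining delays, fix $B$. Let $\nu$ be the measure of the values $\theta_B/(1-\eta)$, weighted by rate, over the non-default plans of all flows that cross $B$. Let $u$ be its mass.

Take $\tau\le\Lambda$ and put $\tau'=(1-\eta)\tau$. The quantity $(\tau'-\theta_B)_+$ is the length of the set of times $t$ with $[e,x]\subset(t-\tau',t]$. For an update that is not lucky, all these times are regular and lie in $[0,T+\Lambda]$. At a regular time, the number of updates counted is at most $M(t-\tau',t)\le\beta(\tau)$, because $\delta\le\eta$. Hence, by (14),

$$\int(\tau-\theta)_+\,\nu(d\theta)\le\frac{1-2\eta}{1-\eta}\cdot\frac{T+\Lambda}{T}\,\beta(\tau)\le\beta(\tau),$$

since $T\ge\Lambda/\eta$. Lemma 2 now supplies ranks $V$. Set

$$d_i=E[\psi_i'(V)\mid\theta_B],\qquad i\in B.$$

These delays sum to at most $\theta_B/(1-\eta)$. At loose servers, set $d_i=\eta^{-2}$.

*Feasibility.* Consider a server $i\in B$. By Jensen's inequality, the plans counted in $\nu$ contribute at most $\int_0^u(\tau-\psi_i'(v))_+\,dv$ to (3). Let $z$ be the rate of all other plans through $i$. They have delay $\eta^{-2}$, which is at least $\psi_i'(v)$ for $v\le u+z\le(1-\eta)\mu_i$. The left side of (3) is therefore at most

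$$\int_0^{u+z}(\tau-\psi_i'(v))_+\,dv\le\beta_i(\tau).$$

For a server in no block, the same argument applies with $u=0$.

*Comparison of ages.* A non-default plan has $D\le D_j/(1-\eta)+\Lambda\,\mathrm{lo}(R)$. By (5), it follows that $D\le D_j/(1-2\eta)+4k\ell\Lambda$. A default plan has nominal age at most $H:=Z/\eta^2$. Using the same $U$ in $A_f$ and $\Delta$, we obtain

$$A_f\le\frac{\Delta}{1-2\eta}+4k\ell\Lambda+H\,1\{\text{default},\ \Delta<H\}.$$

The last event requires $s_j-s<H$, with $j$ lucky or $j=K+1$. Its probability is at most $H(p+1/T)$. Since $p$ is negligible and $T\ge Z^C$, the last term has $L^q$ norm at most one. This proves (4). ∎

## V. Timetables: Fake Updates as Carriers

Priority queues in a network have no product form, and traffic that leaves one trunk may reach the next in bursts. We avoid both problems by filling each block with periodic fake updates, whose motion does not depend on the real traffic. A real update travels by taking the place of a fake one.

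The resulting *timetable policy* makes each source sample periodically and use one route. Each server consults only its own queues, a precomputed schedule and a common time reference. A small share of the ticks is reserved for a backup.

**Theorem 2.** *Suppose that the rates lie in $[1,\kappa]$ and (2) holds. For every feasible design, there is a timetable policy such that $\Delta_f(t)\preceq A_f$ for all flows $f$ and all $t\ge0$.*

*Proof.* We first analyze the policy without its backup.

*Ranks.* For a block $B$, take the measure of $\theta=\sum_{i\in B}d_i$, weighted by rate, over the plans that cross $B$. Let $\nu_B$ be $1-4\eta$ times this measure. Its mass $u_B$ is at most $(1-4\eta)\mu_B$. For $\tau=L(v)$,

$$(\tau-\theta)_+\le\sum_{i\in B}(\psi_i'(v)-d_i)_+,\qquad\sum_{i\in B}\beta_i(\psi_i'(v))=\beta(\tau).$$

So (3) implies (13) for $\tau\ge L(0)$. For smaller $\tau$, both sides of (13) vanish.

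Independently of the others, each flow draws a plan. Given its plan, it draws independent ranks $V_B$ from Lemma 2, one for each block that it crosses. It then samples with period

$$y'=\frac{y}{1-5\eta}+\Lambda$$

and an independent uniform phase.

*Lanes.* Put $r=\eta^2$. Block $B$ has $J=\lceil u_B/r\rceil$ *lanes*, so that $Jr\le(1-3\eta)\mu_B$. At times $1/r,2/r,\dots$, each lane launches a fake update, called a *carrier*, into the first server of the block.

A tick goes to the lowest-numbered lane that has a carrier at the server. The carriers of one lane keep their order, and they disappear at the end of the block. A tick that finds no carrier is *spare*.

*The timetable.* Put $b=\eta\ell/\kappa$. A route is divided into stages of two kinds.

- At a crossed block $B$, the update queues for lane $j=\lceil V_B/r\rceil$. Each carrier of that lane takes one waiting update when it is launched. The update may wait for time $b$, and the whole stage is allowed time $L_B(jr)+2b$.
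- At a loose server, the update queues for a spare tick. This stage is allowed time $\Lambda$.

Both queues are first-come-first-served. An update that finishes early is held until the scheduled start of its next stage. An update that exceeds an allowance is discarded, and its carrier, if it has one, continues empty.

*Losses are rare.* Condition on the plan, ranks and phase of flow $f$, and consider one of its updates generated after time $\Lambda$. All its scheduled times are now fixed.

Since every period exceeds $\Lambda$, each other flow has at most one scheduled start at a given stage in an interval of length $x\le\Lambda$. These indicators are independent. By the uniform phases, their total mean is at most $x$ times the mean scheduled rate of the stage.

For a lane, this rate is at most $(1-\eta)r$, because the ranks are distributed as Lebesgue measure and $1/y'\le(1-\eta)(1-4\eta)/y$. For the loose traffic at $i\in B$, the rate $z_i$ satisfies $z_i+u_B\le(1-4\eta)\mu_i$. Hence

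$$z_i+Jr\le\mu_i-3\eta.\tag{15}$$

Let $Q_j(t)$ count the carriers of lanes $1,\dots,j$ in $B$. These lanes form a work-conserving tandem. Their input in any interval of length $\tau$ after time $0$ is within $J$ of $jr\tau$. At a regular time $t\ge\Lambda$, (9) and (10) give

$$\Psi((1-\delta)jr)-J\le Q_j(t)\le\Psi((1+\delta)jr)+J+1.\tag{16}$$

For the lower bound, we used $\tau=(1-\delta)L((1-\delta)jr)\le\Lambda$. There are three ways to lose the update.

1. *It fails to board.* Any update ahead of it started the stage within the preceding $b$ time units. The number of such scheduled starts has mean at most $(1-\eta)rb$. By the Chernoff bound, it exceeds $rb-2$ with probability at most $e^{-c\ell}$. Otherwise the update boards one of the at least $rb-1$ carriers launched in the next $b$ time units.

2. *Its carrier is late.* Suppose that the carrier is still in $B$ at the deadline. It was launched at least $L(jr)+b$ earlier, and all later carriers of lane $j$ are behind it. The lane then has more than $rL(jr)+rb$ carriers in $B$. If the deadline is regular, however, (7) and (16) give
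$$Q_j-Q_{j-1}\le rL(jr)+2\delta\kappa\Lambda+2J+1\le rL(jr)+rb.$$
Here we used $2\delta\kappa\Lambda=rb/2$, $J\le\kappa/r$, and that $\ell$ is large. By Lemma 1, this failure has probability at most $e^{-c\ell}$.

3. *It finds no spare tick.* Let the stage start at time $t$ at server $i\in B$. Except with probability $e^{-c\ell}$, the time $t$ is regular, at most $(z_i+\eta/2)\Lambda$ updates are ahead, and the server ticks at least $(\mu_i-\eta/2)\Lambda$ times in $(t,t+\Lambda]$. Carriers use at most
$$Q_J(t)+Jr\Lambda+J\le\eta\Lambda+Jr\Lambda+2J+1$$
of these ticks. By (15), the spare ticks outnumber the updates ahead by at least $\eta\Lambda-2J-1\ge1$, so the update is served. For a server in no block, take $J=0$.

There are at most $n$ stages, so the probability of losing the update is negligible.

*The age.* Let $D'$ be the sum of the allowances. Since $\mu_i-V_B\ge4\eta$ for $i\in B$, we have

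$$L_B(jr)\le L_B(V_B+\eta^2)\le(1+\eta)L_B(V_B).$$

Also $b\le\eta L_B(V_B)$. Together with (5), this gives

$$D'\le(1+3\eta)\sum_BL_B(V_B)+\eta D+2k\ell\Lambda.$$

Given the plan, the terms $L_B(V_B)$ are independent, lie in $[0,\Lambda]$, and have total mean at most $D$. Using $e^\eta-1\le\eta(1+\eta)$, we get

$$E\Big[\exp\Big(\frac\eta\Lambda\sum_BL_B(V_B)\Big)\,\Big|\,\text{plan}\Big]\le\exp\Big(\frac{\eta(1+\eta)D}{\Lambda}\Big).$$

Thus $\zeta=(\sum_BL_B(V_B)-(1+\eta)D)_+$ satisfies $P(\zeta>x)\le e^{-\eta x/\Lambda}$, and $\|\zeta\|_q\le q\Lambda/\eta$.

Extend the timetable to negative times, and consider the last update of flow $f$ that is due by time $t$. Its generation time is $t-D'-y'U$, where $U$ is uniform and independent of the plan and ranks. If this time is at most $\Lambda$, then $\Delta_f(t)\le t\le D'+y'U+\Lambda$. Otherwise the same bound on $\Delta_f(t)$ holds unless the update is lost. So, outside an event of negligible probability,

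$$\Delta_f(t)\le(1+O(\eta))(D+yU)+2k\ell\Lambda+2\Lambda+2\zeta.\tag{17}$$

*The backup.* Reserve each tick independently with probability $\eta$, and give it to a uniformly chosen flow. Run the timetable on the remaining ticks, with all its times stretched by $1/(1-\eta)$. This multiplies the bound (17) by $1/(1-\eta)$.

On its reserved ticks, each flow runs the preemptive line of [2] along one fixed admissible route. The first server takes a fresh update, and each later server forwards the freshest backup update it has received. Trace the most recent reserved ticks backward from time $t$. The resulting age is at most a sum of $n$ exponentials, each of mean at most $N/\eta$, so its $L^{2q}$ norm is at most $2qnN/\eta$.

By the Cauchy–Schwarz inequality, the event on which (17) fails contributes at most one to the $L^q$ norm. This proves (4). ∎

Together, the two theorems show that any policy can be replaced by a timetable at a small cost to every flow. They also determine the optimal moments. Given weights $w_f\ge0$ that sum to one, put

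$$\mathcal J_q=\inf_{\text{policies}}\ \limsup_{T\to\infty}\Big(\sum_fw_fE(\Delta_f^T)^q\Big)^{1/q},\qquad\Phi_q=\inf_{\text{feasible designs}}\Big(\sum_fw_fEA_f^q\Big)^{1/q}.$$

The number $\Phi_q^q$ is the value of a linear program over the laws of the plans. Minkowski's inequality gives the following.

**Corollary 1.** *If the rates lie in $[1,\kappa]$ and (2) holds, then*

$$\frac{\Phi_q-Ck\ln^2Z}{1+\varepsilon}\le\mathcal J_q\le(1+\varepsilon)\Phi_q+Ck\ln^2Z.$$

*The upper bound holds even if only timetable policies are allowed.*

## VI. Age per Hop in Balanced Networks

We now take all rates equal to one. Let $h_f$ be the length of a shortest admissible route of flow $f$, let $h=\min_fh_f$, and let $\rho=N/n$. The network is *balanced* if the flows can choose random shortest admissible routes $R_f$ such that

$$\sum_f\frac{P(i\in R_f)}{h_f}=\rho\qquad\text{for every server }i.$$

The left side always averages to $\rho$ over the servers. A one-way ring with rotation-invariant traffic is therefore balanced. So is a square torus under shortest dimension-order routing, if the traffic is invariant under translations and quarter turns. Define

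$$\Gamma=\big(1+\sqrt{\rho U}\big)^2,\qquad E\Gamma=1+\tfrac43\sqrt\rho+\tfrac12\rho.$$

**Theorem 3.** *Suppose that all rates equal one and (2) holds.*

*(a) Let $F$ be a uniformly chosen flow. For every policy and every $T\ge Z^C$, there is a coupling such that*

$$\Big\|\Big(\Gamma-(1+\varepsilon)\frac{\Delta_F^T}{h_F}\Big)_+\Big\|_q\le\frac{Ck\ln^2Z}{h}.$$

*(b) If the network is balanced, some timetable policy has $\Delta_f(t)\preceq h_f\Gamma$ for all $f$ and $t$.*

*Proof.* Write $\beta_1(\tau)=(\sqrt\tau-1)_+^2$, so that $P(\Gamma\le\tau)=\min(1,\beta_1(\tau)/\rho)$. Any plan of flow $f$ satisfies

$$\frac1y\sum_{i\in R}(\tau-d_i)_+\ge\frac{(h_f\tau-D)_+}{y}\ge P(D+yU\le h_f\tau).$$

Summing (3) over the servers therefore gives

$$\sum_fP(A_f\le h_f\tau)\le n\beta_1(\tau).$$

So $A_F/h_F$ stochastically dominates $\Gamma$ in every feasible design, and (a) follows from Theorem 1.

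For (b), let $\alpha=(1+\sqrt\rho)^2$ and $d(v)=(1-v)^{-2}$. Since $\int_0^1(\alpha-d(v))_+\,dv=\beta_1(\alpha)=\rho$, we may draw $V$ with density $(\alpha-d(v))_+/\rho$ on $[0,1)$. Give flow $f$ the route $R_f$, drawn independently of $V$, and set

$$d_i=d(V),\qquad y=h_f(\alpha-d(V)).$$

By balance, the left side of (3) equals

$$\int_{\{d(v)<\alpha\}}(\tau-d(v))_+\,dv\le\beta_1(\tau),$$

so the design is feasible. For $\tau\le\alpha$,

$$P(A_f\le h_f\tau)=E\,\frac{(\tau-d(V))_+}{\alpha-d(V)}=\frac{\beta_1(\tau)}{\rho}.$$

Hence $A_f$ has the law of $h_f\Gamma$, and Theorem 2 applies. ∎

Consider a sequence of balanced networks whose routes have at most $k$ legs, with $h/(k\ln^2Z)\to\infty$. Theorem 3 shows that the minimum average age per hop is asymptotic to $1+\frac43\sqrt\rho+\frac12\rho$. Only the number of flows per server matters, and one design is asymptotically optimal for every fixed moment. The ring of Section I has $\rho=1$ and $k=2$, which gives $17/6$.

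## VII. Conclusions

We have determined, to first order, the age distributions that many flows can attain in a network of memoryless servers with comparable rates, when their routes satisfy (2). The constraints (3) see a route only as a set of servers. The insensitivity to server ordering found in [2] thus extends, at this order, to the whole multi-flow region.

The dependence on the number of legs cannot be removed. Take one flow and $h$ stages, each with two parallel unit-rate servers, and admit all $2^h$ routes. Sending every update over both servers gives a line of rate-two servers, with average age $h/2$. Every feasible design has nominal age at least $h$. So when $k=h$, an additive error of order $k$ is necessary.

The results are informative when the ages are large compared with $k\ln^2Z$, and the constants have not been optimized. They concern the distribution of each flow's age, and not the correlations between flows. Multicast, coding and interference between links are not covered.
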